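# Sharp Dimension Dependence for Learning Fractional-Order Optimal Control with an Unknown Input Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2025) bound the error of the plug-in estimate of the optimal *linear quadratic regulator* (LQR) cost of a *fractional-order linear time-invariant* (FOLTI) system whose $n\times m$ input matrix is the only unknown. With $M$ effective samples, their bound is small only when $M\gg nm$. We determine how far this can be improved, for Gaussian noise, well-conditioned non-adaptive inputs and a given initial state. Our finite-horizon upper bounds cover every FOLTI system, and our lower bounds hold already for isotropic systems. With system constants held fixed, we show: (i) the minimax excess cost of a learned control sequence has order $\min\{1,\,m/M+nm/M^2\}$, and the minimax error in the optimal cost has order $M^{-1/2}+\sqrt{n+m}/M$ once $M\gtrsim\sqrt{nm}$; (ii) the plug-in method can be inconsistent whenever $m\ll M\ll n$; (iii) for isotropic systems below $\sqrt{nm}$, and between explicit thresholds, the minimax cost error converges to a best polynomial approximation error; and (iv) for the fractional integrator of order below $1/2$ on an infinite horizon, $\sqrt{nm}$ samples give only logarithmic accuracy in the cost, at a rate we determine up to constants.

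## 1 Introduction

Fractional-order models describe networks whose dynamics depend on their whole past. Such networks often have many more states than actuators. The usefulness of a learning guarantee therefore depends on how it scales with the state dimension $n$ and the input dimension $m$.

Zhang et al. (2025) solve the finite-horizon LQR problem for FOLTI systems and analyze a two-step learner. It estimates the input matrix $B$ by least squares and substitutes the estimate into the LQR solution. When the state matrix and the orders are known, their Theorem 3.3 and Corollary 3.4 bound the error in the optimal cost by a multiple of $\sqrt{nm/M}+nm/M$. Here $M$ is the number of samples divided by the noise variance.

One might hope to remove the dimension altogether, since the cost is a single number. One might instead expect that $B$ must be recovered in operator norm, which takes $M\gg n+m$. We show that the critical scale is $\sqrt{nm}$. For the upper bound, we write the LQR solution as a resolvent and remove the bias caused by the noise. For the lower bound, we hide a chain of random directions in $B$ and track how information decays along it.

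In this setting, with Gaussian noise and non-adaptive inputs, the contributions are as follows. (i) We construct learners for the cost and the control of any finite-horizon FOLTI system, and prove matching lower bounds for isotropic systems. In particular, reaching a small excess cost $\epsilon$ takes $M\asymp m/\epsilon+\sqrt{nm/\epsilon}$. (ii) We show that no sharper analysis of the two-step learner can achieve this. (iii) For isotropic systems, we find the exact limiting minimax cost error between consecutive thresholds below the critical scale. (iv) For fractional integrators of order below $1/2$, we show that long memory turns polynomial accuracy at the critical scale into logarithmic accuracy. Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Preliminaries and Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

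### 2.1 Fractional-Order Linear Time-Invariant Systems

Let $\Delta^\alpha$ be the Grünwald–Letnikov difference, that is, causal convolution with the coefficients of $\operatorname{diag}((1-z)^{\alpha_i})$. The dynamics are
$$\Delta^\alpha x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m .$$
Define $G_k$ by $\sum_{k\ge0}G_kz^k=(\operatorname{diag}((1-z)^{\alpha_i})-zA)^{-1}$, with $G_k=0$ for $k<0$. The stacked states $x_0,\dots,x_T$ equal $Hx_0+G_d(I_T\otimes B)U$. Here $U$ stacks the inputs, $H$ stacks $G_0,\dots,G_T$, and $G_d=(G_{k-1-j})_{0\le k\le T,\,0\le j<T}$.

### 2.2 Linear Quadratic Regulator for FOLTI Systems

Let $Q,Q_f\succeq0$ and $R\succ0$. Put $\bar Q=\operatorname{diag}(Q,\dots,Q,Q_f)$, $\bar R=I_T\otimes R$, and
$$h=\bar Q^{1/2}Hx_0,\qquad W(B)=\bar Q^{1/2}G_d(I_T\otimes B)\bar R^{-1/2},\qquad v=\bar R^{1/2}U .$$
The LQR cost is $J_T(U;B)=|h+Wv|^2+|v|^2$. Its minimum and minimizer satisfy
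$$J(B)=h^\top(I+WW^\top)^{-1}h,\qquad v^*=-W^\top(I+WW^\top)^{-1}h, \tag{1}$$
$$J_T(U;B)-J(B)=|v-v^*|^2+|W(v-v^*)|^2. \tag{2}$$
Two system constants appear below: the cost of the zero control, $\bar J=|h|^2$, and the gain $\gamma=\|G_d^\top\bar QG_d\|\,\|R^{-1}\|$.

**Definition 2.1 (Isotropic system).** A system is *isotropic* if $A=aI$, all orders equal some $\alpha\in(0,1)$, $Q=Q_f=I$, $R=I$, $|x_0|=1$ and $T\ge2$.

In this case $G_k=g_kI$. With $g=(g_0,\dots,g_T)$ and $L=(g_{k-1-j})$, we have $h=g\otimes x_0$ and $W=L\otimes B$. Therefore
$$J(B)=x_0^\top f(BB^\top)x_0,\qquad f(s)=g^\top(I+sLL^\top)^{-1}g=\int\frac{d\nu(y)}{1+sy}, \tag{3}$$
$$v^*=-(I+L^\top L\otimes B^\top B)^{-1}(L^\top g\otimes B^\top x_0), \tag{4}$$
where $\nu$ is the spectral measure of $LL^\top$ at $g$.

The first row of $L$ is zero, its other rows form an invertible matrix, and $g_2=(a+\alpha)^2+\alpha(1-\alpha)/2>0$. Hence $L^\top g\neq0$. It follows that $\nu$ charges $(0,\infty)$ and that $f$ is not a polynomial. The quantities $f,\nu,\gamma,\bar J$ depend only on $(a,\alpha,T)$.

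### 2.3 Problem Formulation

As in Theorem 3.3 of Zhang et al., everything except $B$ is known. Each of $p$ inputs $u^i$ is applied $N$ times for one step, under $\mathcal N(0,\sigma^2I)$ process noise. The least-squares estimate is a sufficient statistic. It equals $B+\sigma Z\Gamma^{-1/2}$, where $\Gamma=N\sum_iu^iu^{i\top}$ and $Z$ is a standard Gaussian matrix. Longer trajectories with inputs chosen in advance give a statistic of the same form.

We state results for $\Gamma=NpI$, so that the learner observes
$$Y=B+\tau Z,\qquad \tau=M^{-1/2},\qquad M=Np/\sigma^2 . \tag{5}$$
Throughout,
$$d=\min(n,m),\qquad \lambda=\sqrt{nm}/M .$$
The two minimax risks, over possibly randomized learners, are
$$\mathcal R_J=\inf_{\hat J}\sup_{\|B\|\le1}\mathbb E|\hat J-J(B)|,\qquad \mathcal R_U=\inf_{\hat U}\sup_{\|B\|\le1}\mathbb E\big[J_T(\hat U;B)-J(B)\big].$$

The normalization of $\Gamma$ costs only constants. For the standard Gaussian inputs of Zhang et al. with $p\ge2m$, the spectrum of $\Gamma/(Np)$ lies in $[1/16,4]$ with probability at least $1-2e^{-cp}$ (Davidson and Szarek, 2001). Adding independent noise then shows that each risk, conditional on the inputs, lies between its values in (5) at $4M$ and at $M/16$.

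## 3 Methodology

### 3.1 Debiased Learning of the Cost and the Control

Consider the symmetric dilation
$$\Phi(B)=\begin{pmatrix}0&W(B)\\W(B)^\top&0\end{pmatrix}.$$
By (1), a single vector contains both the optimal cost and the optimal control:
$$\int_0^\infty e^{-\omega}e^{i\omega\Phi}\binom h0\,d\omega=(I-i\Phi)^{-1}\binom h0=\binom{(I+WW^\top)^{-1}h}{-iv^*}. \tag{6}$$
Our learner truncates the integral and replaces $e^{i\omega\Phi(B)}$ by its unbiased estimator $\mathbb E_{Z'}e^{i\omega\Phi(Y+i\tau Z')}$, where $Z'$ is an independent copy of $Z$. Transposes never involve conjugation.

**Theorem 3.1 (Upper bounds for all FOLTI systems).** There is a universal constant $C$ such that the following hold for every system and every finite horizon.

(a) If $M\ge256\gamma\sqrt{nm}$, there is an estimator such that, for all $B\in\mathbb R^{n\times m}$,
$$\mathbb E|\hat J-J(B)|\le C\bar J\Big(\sqrt{\frac\gamma M}+\frac{\gamma\sqrt{n+m}}M\Big).$$

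(b) For every $M$,
$$\mathcal R_U\le C(1+\gamma)T\bar J\,\min\Big\{1,\ \frac{\gamma m}M+\frac{\gamma^2nm}{M^2}\Big\}.$$

### 3.2 Matching Lower Bounds

**Theorem 3.2 (Lower bounds).** For an isotropic system there is $c=c(a,\alpha,T)>0$ such that, for all $n,m\ge2$ and $M>0$,
$$\mathcal R_J\ge c\min\Big\{1,\ \frac1{\sqrt M}+\frac{\sqrt{n+m}}M\Big\},\qquad \mathcal R_U\ge c\min\Big\{1,\ \frac mM+\frac{nm}{M^2}\Big\}.$$

Thus both rates in Theorem 3.1 are optimal in $(n,m,M)$. The control has only $Tm$ entries, yet the state dimension limits every learner, including an end-to-end learner that never estimates $B$. The plug-in method does not attain these rates.

**Proposition 3.3 (Failure of the plug-in method).** Take an isotropic system with fixed $(a,\alpha,T)$ and $B=x_0e_1^\top$. Suppose $m/M\to0$ and $n/M\to\infty$. Then the error of the plug-in cost and the excess cost of the plug-in control both converge in probability to $f(0)-f(1)>0$.

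### 3.3 The Exact Risk Below the Critical Scale

Let $E_k>0$ be the error of best uniform approximation of $f$ on $[0,1]$ by polynomials of degree at most $k$. Put $\Lambda_0=0$ and
$$\Lambda_k=\frac{\lambda^{2k}}n+\frac{\lambda^{2k-2}}m\qquad(k\ge1).$$

**Theorem 3.4 (Exact limiting risk).** Fix $k\ge0$ and the parameters $(a,\alpha,T)$ of an isotropic system. Let $n,m\to\infty$, with $M$ varying arbitrarily.

(a) If $\Lambda_k\to0$, then $\limsup\mathcal R_J\le E_k$.

(b) If $\Lambda_{k+1}\to\infty$, then $\liminf\mathcal R_J\ge E_k$.

When both conditions hold, the data are worth, in the minimax sense, exactly as much as the moments $x_0^\top(BB^\top)^jx_0$ for $j\le k$.

**Corollary 3.5 (Consistency thresholds).** In the setting of Theorem 3.4,
$$\mathcal R_J\to0\iff M\ge\sqrt{nm}\,d^{-o(1)},\qquad \mathcal R_U\to0\iff \frac{M}{m+\sqrt{nm}}\to\infty .$$

In particular, the sample size required in Theorem 3.1(a) cannot be reduced by any fixed power of $d$ while retaining consistency.

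### 3.4 Long Memory on an Infinite Horizon

Take the isotropic system with $a=0$ and $\alpha<1/2$. Its optimal cost increases with $T$ and is bounded by $\sum_kg_k^2<\infty$, so it has a limit $J_\infty(B)$. Let $\mathcal R_J^\infty$ be the minimax error for this limit.

**Theorem 3.6 (Long memory).** Let $0<\alpha<1/2$ and $\beta=(1-2\alpha)/(2\alpha)$. There are $c,C,d_0>0$, depending only on $\alpha$, such that if $d\ge d_0$ and $d^{-1/(5\beta)}\le\lambda\le1$, then
$$c\Big(\frac{\sqrt{nm}}{M\log^2d}\Big)^{\beta}\le\mathcal R_J^\infty\le C\Big(\frac{\sqrt{nm}}{M\log^2d}\Big)^{\beta}.$$

For a stable Markovian system, $\gamma$ and $\bar J$ are bounded uniformly in $T$. A large constant multiple of $\sqrt{nm}$ samples then gives error $O(d^{-1/2})$ at every horizon, by Theorem 3.1. For the fractional integrator, the same budget leaves an error of order $(\log d)^{-2\beta}$.

## 4 Examples

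**An underactuated network.** Take an isotropic system with $n=m^3$. The bound of Zhang et al. tends to zero when $M\gg m^4$. The plug-in method is inconsistent throughout $m\ll M\ll m^3$. The optimal control can be learned exactly when $M\gg m^2$.

**A square system.** Let $n=m$ and $M=n^x$. Then $\mathcal R_J\to E_0$ for $x<1/2$. For $k\ge1$, $\mathcal R_J\to E_k$ when $1-\frac1{2k}<x<1-\frac1{2k+2}$.

## 5 Conclusion

For finite-horizon FOLTI control with an unknown input matrix, the sample requirement $nm$ can be reduced to $\sqrt{nm}$ for the cost and to $m+\sqrt{nm}$ for the control. The first is optimal up to a factor $d^{o(1)}$, and the second up to constants.

**Limitation.** The state matrix and the orders are assumed known. The lower bounds do not cover adaptively chosen inputs, or learners that are given optimal-control labels for the unknown system. We do not claim that the estimators are computationally efficient, or that the dependence on $T$ and $\gamma$ is optimal.

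## Appendix A. Related Work

Chatterjee and Pequito (2021) and Zhang et al. (2026) study identification of FOLTI systems. The closest guarantee for the LQR cost is that of Zhang et al. (2025). For integer-order systems, Mania et al. (2019) and Simchowitz and Foster (2020) analyze certainty equivalence, and Tsiamis et al. (2022) and Lee et al. (2026) exhibit hard instances. Those papers concern feedback controllers. Here, as in Zhang et al. (2025), the target is the open-loop solution from a given initial state.

The closest mathematics is in functional estimation. Thépaut and Verzelen (2021) find the noise scale $(nm)^{1/4}$ for Schatten norms in model (5), using Hermite estimators and moment matching. That strategy goes back to Lepski et al. (1999) and Cai and Low (2011), and our proof of Theorem 3.6 follows it. Schatten norms depend only on singular values. The LQR solution also depends on singular vectors, and for a general system it has no orthogonal invariance. Lemma B.2 handles this. The bias-reduction theory of Koltchinskii and Zhilova (2021), applied in operator norm, requires $M\gtrsim n+m$.

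Kong and Valiant (2018) use polynomial approximation to estimate unexplained variance in regression from a sublinear number of samples, with lower bounds that match up to constants in the accuracy. Theorem 3.4 gives exact limits and thresholds in our model, for every aspect ratio. The form $m/M+nm/M^2$ also occurs in singular subspace estimation (Cai and Zhang, 2018), whereas Theorem 3.1 assumes neither low rank nor a spectral gap. Our chain argument uses the information-percolation inequality of Abbe and Boix-Adserà (2020); see also Polyanskiy and Wu (2020).

## Appendix B. Theorems and Proofs

### B.1 Unbiased Estimators and Their Variance

Let $\zeta$ be an $n\times m$ matrix of independent circular complex Gaussians with $\mathbb E|\zeta_e|^2=1$. The first lemma is the classical Segal–Bargmann isometry (Bargmann, 1961).

**Lemma B.1.** Let $F$ be entire on $\mathbb C^{n\times m}$, with $|F(X)|\le Ce^{C\|X\|}$. Then $\hat F(Y)=\mathbb E_{Z'}F(Y+i\tau Z')$ is unbiased for $F(B)$, and
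$$\mathbb E|\hat F(Y)-F(B)|^2=\mathbb E|F(B+\tau\zeta)-F(B)|^2 .$$

*Proof.* Expand $F(B+\tau X)=\sum_{\mathbf j}c_{\mathbf j}X^{\mathbf j}$ over multi-indices. The expectation $\mathbb E_{Z'}(Z+iZ')^{\mathbf j}$ is the Hermite polynomial $\mathrm{He}_{\mathbf j}(Z)$. The families $\mathrm{He}_{\mathbf j}(Z)$ and $\zeta^{\mathbf j}$ are both orthogonal, with squared norms $\mathbf j!$. Cauchy's estimates give $\sum|c_{\mathbf j}X^{\mathbf j}|\le C'e^{C'\|X\|}$, which justifies termwise integration. $\square$

**Lemma B.2.** Let each of $\Xi_1,\dots,\Xi_r$ be $I_T\otimes\zeta$ or $I_T\otimes\zeta^\top$, and let $\rho_i\times\rho_i'$ be the size of its second factor. Let $P_0,\dots,P_r$ be deterministic contractions of compatible sizes, and let $\xi,\xi'$ be unit vectors. Then
$$\mathbb E\big|\xi^\top P_0\Xi_1P_1\cdots\Xi_rP_r\xi'\big|^2\le r\Big(1+\frac rd\Big)^{r-1}\frac{(nm)^{r/2}}{\sqrt{\rho_1\rho_r'}} .$$

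*Proof.* Give polynomials in $\zeta$ the $L^2$ inner product. Multiplication by an entry $\zeta_e$ has adjoint $\partial_e$, so
$$\langle\zeta_e\psi,\zeta_{e'}\psi'\rangle=\delta_{ee'}\langle\psi,\psi'\rangle+\langle\partial_{e'}\psi,\partial_e\psi'\rangle .$$
For any set $\mathcal E$ of entries, Cauchy–Schwarz then gives
$$\Big\|\sum_{e\in\mathcal E}\zeta_e\psi_e\Big\|_{L^2}^2\le\sum_{e\in\mathcal E}\|\psi_e\|_{L^2}^2+\sum_{e,e'\in\mathcal E}\|\partial_{e'}\psi_e\|_{L^2}^2 . \tag{7}$$
If $\psi$ is homogeneous of degree $j$, then $\sum_e\|\partial_e\psi\|_{L^2}^2=j\|\psi\|_{L^2}^2$, where the sum is over all entries.

Let $\Psi=(\psi_{tl})$ be a vector of homogeneous polynomials of degree $j$, with $t$ indexing the $T$ blocks. Apply (7) to each row of the second factor of $\Xi_i$, and sum over rows and blocks. This yields
$$\mathbb E|\Xi_i\Psi|^2\le(\rho_i+j)\,\mathbb E|\Psi|^2 .$$
Next let $|\chi|\le1$, and apply (7) to all entries with $\psi_{(k,l)}=\sum_t\chi_{tk}\psi_{tl}$. Since $\sum_{k,l}|\psi_{(k,l)}|^2\le|\Psi|^2$,
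$$\mathbb E|\chi^\top\Xi_1\Psi|^2\le(1+j)\,\mathbb E|\Psi|^2 .$$

Evaluating the product from the right bounds its second moment by $r\prod_{i=2}^r(\rho_i+r)$. Transposing first gives the bound $r\prod_{i=1}^{r-1}(\rho_i'+r)$. Take the geometric mean, and use $\rho_i,\rho_i'\ge d$ and $\rho_i\rho_i'=nm$. $\square$

**Lemma B.3.** Let $W(X)=P(I_T\otimes X)P'$, with $P,P'$ real and $\|P\|\|P'\|\le\sqrt\gamma$. For unit vectors $\xi,\xi'$ and $\omega\ge0$, put $F_\omega(X)=\xi^\top e^{i\omega\Phi(X)}\xi'$ and $t=4\omega\sqrt{\gamma\lambda}$. For every real $B$,
$$\|\hat F_\omega-F_\omega(B)\|_{L^2}\le2\omega\sqrt{\gamma/M}+5d^{-1/2}t^2e^{t+3t^2/d}.$$

*Proof.* By Lemma B.1 it suffices to bound $F_\omega(B+\tau\zeta)-F_\omega(B)$. Expand $e^{i\omega(\Phi(B)+\tau\Phi(\zeta))}$ in its Duhamel series. The term of order $r$ is an integral over a simplex of volume $\omega^r/r!$. Its integrand is a product of $r$ factors $i\tau\Phi(\zeta)$ separated by deterministic unitary matrices.

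Each $\Phi(\zeta)$ is a sum of two terms, one containing $I_T\otimes\zeta$ and one its transpose. The integrand is therefore $(\tau\sqrt\gamma)^r$ times a sum of $2^r$ products covered by Lemma B.2.

The term $r=1$ has norm at most $2\omega\sqrt{\gamma/M}$. For $r\ge2$ the norm is at most
$$d^{-1/2}\frac{(t/2)^r}{r!}\sqrt r\,(1+r/d)^{r/2}\le d^{-1/2}\frac{t^r}{r!}\big(1+(r/d)^{r/2}\big).$$
Put $x=t\sqrt{e/d}$ and use $r^r\le e^rr!$. The sum over $r\ge2$ is at most
$$d^{-1/2}\Big(\tfrac12t^2e^t+\sum_{r\ge2}\frac{x^r}{\sqrt{r!}}\Big).$$
By Cauchy–Schwarz, the last series is at most $\sqrt2\,x^2e^{x^2}$. $\square$

### B.2 Proof of Theorem 3.1

The case $\gamma=0$ is trivial. Suppose $0<\gamma\lambda\le1/256$ and set $\Omega=d/(192\gamma\lambda)$. For $\omega\le\Omega$ we have $t\le\omega/4$ and $3t^2/d\le\omega/4$.

Estimate $\xi^\top(I-i\Phi(B))^{-1}\xi'$ by $\int_0^\Omega e^{-\omega}\hat F_\omega\,d\omega$. Since $|F_\omega(B)|\le1$, Lemma B.3 bounds the $L^2$ error by
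$$e^{-\Omega}+2\sqrt{\frac\gamma M}+\frac{80\gamma\lambda}{\sqrt d}\int_0^\infty\omega^2e^{-\omega/2}d\omega\ \le\ \epsilon_M:=2\sqrt{\frac\gamma M}+1500\,\frac{\gamma\sqrt{n+m}}M .$$
Here we used $e^{-\Omega}\le1/\Omega$ and $\lambda/\sqrt d\le\sqrt{n+m}/M$.

For (a), take $\xi=\xi'=(h,0)/|h|$ in (6), keep the real part, and multiply by $\bar J$.

For (b), keep this $\xi'$, let $\xi$ run over the $Tm$ coordinate vectors of the second block, and take imaginary parts. This gives $\hat v$ with $\mathbb E|\hat v-v^*|^2\le Tm\bar J\epsilon_M^2$. By (2), the excess cost is at most $(1+\gamma)Tm\bar J\epsilon_M^2$. This proves (b) when $\gamma m\le M$ and $\gamma\lambda\le1/256$. Otherwise the zero control, whose excess cost is at most $\bar J$, satisfies the bound. $\square$

### B.3 Tools for the Lower Bounds

For an isotropic system we may rotate coordinates so that $x_0=e_1$.

**Two priors.** Suppose two priors on $\{\|B\|\le1\}$ give data laws $\mathbb P_0,\mathbb P_1$, and $\mathbb E|J(B)-j_\iota|\le\epsilon$ under prior $\iota\in\{0,1\}$. Integrating $|\hat J-j_0|+|\hat J-j_1|\ge|j_0-j_1|$ against $\min(d\mathbb P_0,d\mathbb P_1)$ gives Le Cam's bound
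$$\mathcal R_J\ge\tfrac12|j_0-j_1|\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big)-\epsilon. \tag{8}$$

**Moment matching.** Let a continuous function $\varphi$ on a compact interval have best degree-$k$ approximation error $E>0$. By Chebyshev's alternation theorem, there are probability measures $\mu_0,\mu_1$, together supported on $k+2$ points, with equal moments up to order $k$ and $\int\varphi\,d(\mu_0-\mu_1)=2E$.

**Information percolation.** Put independent uniform signs $\varepsilon_i$ on the vertices of a finite graph. On each edge $e=\{i,i'\}$ observe $O_e=\sqrt{s_e}\,\varepsilon_i\varepsilon_{i'}+Z_e$, with independent standard Gaussian $Z_e$. Theorem 3.6 of Abbe and Boix-Adserà (arXiv numbering) bounds $\mathbb E\big(\mathbb E[\varepsilon_i\varepsilon_{i'}\mid O]^2\big)$, for any two vertices, by the probability that they are connected when edges are opened independently with probabilities $\mathbb E\tanh^2(\sqrt{s_e}O_e)$.

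These probabilities are at most $\min\{1,s_e(1+s_e)\}\le\min\{1,2s_e\}$. A union bound gives
$$\mathbb E\big(\mathbb E[\varepsilon_i\varepsilon_{i'}\mid O]^2\big)\le\sum_{\text{simple paths }i\to i'}\ \prod_{e\in\text{path}}\min\{1,2s_e\}. \tag{9}$$

**Chain priors.** Let $V_0=\{o\}$ consist of the first row, called the root. Let $V_2,V_4,\dots$ be disjoint sets of other rows, and let $V_1,V_3,\dots$ be disjoint sets of columns. Give every row and column an independent uniform sign, and put $w_j=|V_j|^{-1/2}\sum_{i\in V_j}\varepsilon_ie_i$. For weights $\theta_1,\dots,\theta_\ell\ge0$, set
$$B=\theta_1w_0w_1^\top+\theta_2w_2w_1^\top+\theta_3w_2w_3^\top+\theta_4w_4w_3^\top+\cdots .$$
We call the complete bipartite graph between $V_{j-1}$ and $V_j$ *link $j$*. Its entries in $Y/\tau$ are observations of the kind in (9), with
$$s_e=\frac{M\theta_j^2}{|V_{j-1}||V_j|}.$$
All other entries are pure noise.

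### B.4 Proof of Theorem 3.2

*Proof of the control bound.* Take a chain prior whose last layer $V_\ell$ consists of columns. By (4), the coordinate of $v^*$ at time $t$ and column $i\in V_\ell$ is $\kappa_t\varepsilon_o\varepsilon_i/\sqrt{|V_\ell|}$, for a deterministic $\kappa\in\mathbb R^T$. If the path sum (9) from $o$ to each such $i$ is at most $1/2$, then every estimator of $\varepsilon_o\varepsilon_i$ has mean squared error at least $1/2$. By (2), $\mathcal R_U\ge|\kappa|^2/2$. To compute $\kappa$, note that the spectral measure of $L^\top L$ at $L^\top g$ is $y\,d\nu(y)$.

First use one link, with $V_1$ the set of all columns and $\theta_1^2=\min\{1,m/(4M)\}$. The only path has weight at most $1/2$, and
$$|\kappa|^2\ge\theta_1^2\int\frac{y\,d\nu}{(1+y)^2}.$$
This gives $\mathcal R_U\ge c\min\{1,m/M\}$.

Next use three links. Let $V_1$ be the first column, $V_2$ the $n'=n-1$ non-root rows, and $V_3$ the remaining $m'=m-1$ columns. Take $\theta_1=\theta_2=1/2$ and $\theta_3=\delta=\min\{1,\lambda\}/8$. Then $\|B\|\le\|B\|_F\le1$.

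A simple path from $o$ passes through $V_1$ and then alternates between $V_2$ and $V_3$. With $q=2M\delta^2/(n'm')$, the path sum is at most
$$n'\cdot\frac M{2n'}\cdot q\sum_{l\ge0}(n'm'q^2)^l\le\frac{4\delta^2}{\lambda^2}\sum_{l\ge0}\Big(\frac{16\delta^4}{\lambda^2}\Big)^l\le\frac18 .$$
On $\operatorname{span}(w_1,w_3)$, the matrix $B^\top B$ has off-diagonal entry $\delta/2$ and eigenvalues at most $1$. Hence $|w_3^\top(I+yB^\top B)^{-1}w_1|\ge y\delta/(2(1+y)^2)$, and
$$|\kappa|^2\ge\frac{\delta^2}{16}\int\frac{y^3\,d\nu}{(1+y)^4}.$$
This gives $\mathcal R_U\ge c\min\{1,\lambda^2\}$. $\square$

*Proof of the cost bound.* We apply (8) with $\epsilon=0$ three times. On $[0,1]$ we have $|f'|\ge\int y(1+y)^{-2}d\nu>0$. Also, let $w$ be a normalized uniform sign vector in $\mathbb R^D$, and let $\theta^2=\min\{1/2,\sqrt D/M\}$. The $\chi^2$ divergence of $\theta w+\tau Z$ from $\tau Z$ is
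$$\cosh(M\theta^2/D)^D-1\le e^{1/2}-1,$$
so their total variation distance is at most $1/2$.

1. Compare $B=\frac12x_0e_1^\top$ with $B=\frac12(1+\min\{1,\tau\})x_0e_1^\top$. The distance is at most $1/4$, and the costs differ by at least $c\min\{1,\tau\}$.
2. Compare $B=0$ with $B=\theta x_0w^\top$, where $D=m$. The costs differ by at least $c\theta^2$.
3. Compare $B=\frac12x_0e_1^\top$ with $B=(\frac12x_0+\theta w)e_1^\top$, where $w$ occupies the other $D=n-1$ rows. Here $J=\bar J-\frac14\int y(1+sy)^{-1}d\nu$, with $s=\frac14$ and $s=\frac14+\theta^2$ respectively. The costs again differ by at least $c\theta^2$.

The largest of the three bounds proves the claim. $\square$

### B.5 Proof of Proposition 3.3

Since $m/M\to0$, $|Y^\top x_0|$ is bounded in probability. Since $m/n\to0$, we have $\sigma_{\min}(Z)/\sqrt n\to1$ in probability (Davidson and Szarek, 2001). Thus $\sigma_{\min}(Y)\ge\tau\sigma_{\min}(Z)-1\to\infty$.

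As $L^\top L\succ0$, formula (4) with $Y$ in place of $B$ gives $|\hat v|\to0$. The plug-in cost $\bar J+(L^\top g\otimes Y^\top x_0)^\top\hat v$ and the true cost of $\hat v$ therefore both tend to $\bar J=f(0)$. The optimal cost is $f(1)$. $\square$

### B.6 Proof of Theorem 3.4 and Corollary 3.5

Constants in this subsection may depend on $k$ and $f$.

*Proof of (a).* Let $\varphi$ be the best approximating polynomial, and apply Lemma B.1 to $F(B)=x_0^\top\varphi(BB^\top)x_0$. The bias is at most $E_k$.

The difference $F(B+\tau\zeta)-F(B)$ is a fixed linear combination of terms $x_0^\top BB^\top\cdots BB^\top x_0$ with at most $2k$ matrix factors, of which $r\ge1$ have been replaced by $\tau\zeta$ or $\tau\zeta^\top$. By Lemma B.2, each term has second moment $O(\lambda^r/\sqrt{\rho_1\rho_r'})$. For $\lambda\le1$ this is $O(1/d)$.

Suppose $\lambda>1$. We have $\rho_1=n$ if the first factor is replaced, and $\rho_r'=n$ if the last factor is replaced. The second moment is therefore at most a constant times
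$$\max\Big\{\frac{\lambda^{2k}}n,\ \frac{\lambda^{2k-1}}{\sqrt{nm}},\ \frac{\lambda^{2k-2}}m\Big\}\le\Lambda_k .$$
So the variance tends to zero uniformly over $\|B\|\le1$. $\square$

*Proof of (b).* The hypothesis forces $\lambda\to\infty$.

**Step 1: priors.** Take finitely supported $\mu_0,\mu_1$ on $[0,1]$ with equal moments up to order $k$ and $\int f\,d(\mu_0-\mu_1)=2E_k$. For each $\mu\in\{\mu_0,\mu_1\}$, consider the symmetric law of $\pm\sqrt s$ with $s\sim\mu$. This law is the spectral measure, at the first basis vector, of a finite Jacobi matrix with zero diagonal and norm at most $1$.

Let $\theta_1,\theta_2,\dots$ be the off-diagonal entries, padded with zeros to a common length $\ell\ge k+1$. The $j$th moment of $\mu$ equals $(\theta_1\cdots\theta_j)^2$ plus a polynomial in $\theta_1,\dots,\theta_{j-1}$. By induction, the two measures have the same $\theta_1,\dots,\theta_k$.

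Use these weights in chain priors with non-root row layers of size $\lfloor(n-1)/\ell\rfloor$ and column layers of size $\lfloor m/\ell\rfloor$. The symmetric dilation of $B$ acts as the padded Jacobi matrix on $\operatorname{span}(w_0,\dots,w_\ell)$ and vanishes on its complement. Hence $\|B\|\le1$ and $J(B)=\int f\,d\mu$ for every choice of signs.

Let $\mathbb P_*$ be the data law when all $\theta_j$ with $j>k$ are set to zero. It is the same for both priors. By (8) and Pinsker's inequality, it suffices to show that $\mathrm{KL}(\mathbb P_\iota\|\mathbb P_*)\to0$.

**Step 2: chain rule.** Reveal first the observations on links $j\le k$, which have the same law under $\mathbb P_\iota$ and $\mathbb P_*$. Then reveal the other edges one at a time.

For such an edge, write $s=s_e$, and let $\eta$ be the conditional mean of the product of its two signs given all earlier observations. Relative to $\mathcal N(0,1)$, its observation has conditional density
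$$e^{-s/2}\big(\cosh(\sqrt s\,z)+\eta\sinh(\sqrt s\,z)\big).$$
The conditional KL divergence is at most the $\chi^2$ divergence, which equals $\cosh s-1+\eta^2\sinh s$. For $s\le1$, the edge therefore contributes at most
$$s^2+2s\,\mathbb E\eta^2 . \tag{10}$$
We bound $\mathbb E\eta^2$ by (9), enlarging the sum to all paths in the chain.

**Step 3: path counting.** Edges not at the root satisfy $2s_e\le q:=CM/(nm)$. Edges at the root have weight at most $q_0:=\min\{1,CM/m\}$. Put $\varrho=nmq^2=C^2/\lambda^2$. Eventually $\varrho\le1/2$ and $q\le1$. Counting interior vertices gives the following bounds for fixed endpoints.

| Endpoints | Length | Total weight at most |
|---|---|---|
| a row and a column, avoiding $o$ | $2l+1$ | $q\varrho^l$ |
| $o$ and a column | $2l+1$ | $q_0\varrho^l$ |
| $o$ and another row | $2l'+2$ | $mq_0q\varrho^{l'}$ |

Consider an edge of link $j\ge2$. A path joining its endpoints through $o$ has length at least $2j-1$, so its two halves satisfy $l+l'\ge j-2$. Thus
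$$\mathbb E\eta^2\le2q+Cmq_0^2q\varrho^{j-2}.$$
There are at most $nm$ edges. By (10), the links $j\ge\max\{2,k+1\}$ contribute at most $C(\varrho+mq_0^2\varrho^k)$ in total.

If $k=0$, link 1 must also be counted. In that case $\Lambda_1=m/M^2+1/m\to\infty$, so eventually $2s_e\le q_0<1$ on this link. The table gives $\mathbb E\eta^2\le2q_0$. The link contributes at most $3mq_0^2$, which fits the same bound.

Finally, $mq_0^2\le C\min\{m,M^2/m\}\le C'/\Lambda_1$ and $\Lambda_{k+1}=\lambda^{2k}\Lambda_1$. Therefore
$$\mathrm{KL}(\mathbb P_\iota\|\mathbb P_*)\le C\big(\lambda^{-2}+\Lambda_{k+1}^{-1}\big)\to0 .\qquad\square$$

*Proof of Corollary 3.5.* If $\lambda\le d^{o(1)}$, then $\Lambda_k\to0$ for every $k$. Since $E_k\to0$, part (a) gives $\mathcal R_J\to0$. Otherwise $\lambda\ge d^\delta$ along a subsequence, for some $\delta>0$. Along it, $\Lambda_{k+1}\ge\lambda^{2k}/d\to\infty$ for $k>1/(2\delta)$, so $\liminf\mathcal R_J\ge E_k>0$. The statement about $\mathcal R_U$ follows from Theorems 3.1(b) and 3.2. $\square$

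### B.7 Proof of Theorem 3.6

Write $f_T,\nu_T$ for the objects in (3), and let $f=\lim_Tf_T$. Then $J_\infty(B)=x_0^\top f(BB^\top)x_0$. Constants now depend only on $\alpha$.

**Lemma B.4.** There is a finite measure $\nu$ on $[0,\infty)$ with $f(s)=\int(1+sy)^{-1}d\nu(y)$ for $s\ge0$. On $(1,\infty)$ it has a density, which is asymptotic to $y^{-1-\beta}/\pi$ as $y\to\infty$.

*Proof.* Let $\mathbf G_T=[\,g\ \ L\,]$, a lower triangular Toeplitz matrix, and put $D_T=\det(I+s\mathbf G_T\mathbf G_T^\top)$ for $s>0$. The matrix $L$ is $\mathbf G_{T-1}$ with a zero row on top. The determinant lemma therefore gives $1+sf_T(s)=D_T/D_{T-1}$, and so $1+sf(s)=\lim D_T^{1/T}$.

Since $\det\mathbf G_T=1$, we have $D_T=\det(sI+\mathbf G_T^{-1}\mathbf G_T^{-\top})$. The matrix $\mathbf G_T^{-1}$ is Toeplitz with symbol $(1-z)^\alpha$. The Avram–Parter theorem (Avram, 1988) states that, for a bounded symbol, the average of a continuous function over the singular values converges to its average over the modulus of the symbol. Using $\int_0^\pi\log(2\sin\frac\theta2)\,d\theta=0$, we obtain
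$$\log(1+sf(s))=\frac1\pi\int_0^\pi\log\big(1+s(2\sin\tfrac\theta2)^{-2\alpha}\big)d\theta=\int_0^\infty\frac{s\,\Theta(t)}{1+st}\,dt .$$
Here $\Theta(t)$ is the fraction of $\theta\in(0,\pi)$ with $(2\sin\frac\theta2)^{-2\alpha}>t$. For $t>1$,
$$\Theta(t)=\tfrac2\pi\arcsin\big(\tfrac12t^{-1-\beta}\big).$$

By Parseval, $\int\Theta=\sum g_k^2=f(0)$, so $f$ is continuous at $0$. A vague subsequential limit $\nu$ of the $\nu_T$ represents $f$ for $s>0$, and by continuity also at $0$. Setting $s=-1/w$ and continuing analytically gives
$$1+\int\frac{d\nu(y)}{y-w}=\exp\int_0^\infty\frac{\Theta(t)\,dt}{t-w},\qquad w\notin[0,\infty).$$
Because $\Theta$ is smooth on $(1,\infty)$, the right side extends continuously to that interval from above. By Stieltjes inversion, the density of $\nu$ there is
$$\frac1\pi\sin(\pi\Theta(y))\,\exp\Big(\mathrm{p.v.}\!\int\frac{\Theta(t)\,dt}{t-y}\Big).$$
For $y>2$, the principal value has modulus at most $2f(0)/y+y\sup_{t\ge y/2}|\Theta'(t)|$, which tends to zero. $\square$

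*Proof of the upper bound.* Apply Lemma B.3 with $W(B)=B$, $\gamma=1$ and $\xi=\xi'=(x_0,0)$. As in (6),
$$J_\infty(B)=\iint_{u\ge0}e^{-u}F_{u\sqrt y}(B)\,du\,d\nu(y).$$
Keep the region $u\sqrt y\le\Omega:=\log d/(32\sqrt\lambda)$, replace $F$ by $\hat F$, and take the real part. By Lemma B.4, the bias is at most
$$\int e^{-\Omega/\sqrt y}\,d\nu(y)\le C\Omega^{-2\beta}\le C'(\lambda/\log^2d)^\beta .$$
On the retained region $t\le\frac18\log d$. Since $1/M\le\lambda/d$, Lemma B.3 bounds the stochastic error by $Cd^{-1/4}$. This is of lower order, because $\lambda^\beta\ge d^{-1/5}$. $\square$

*Proof of the lower bound.*

**Step 1: moment matching.** Put $k=\lceil\log_2d\rceil$, $b=\lambda/4$ and $y_*=k^2/b$. Chebyshev's formula (Achieser, 1956) says that, for $z>1$, the best degree-$k$ error for $x\mapsto1/(z-x)$ on $[-1,1]$ is $(z-\sqrt{z^2-1})^k/(z^2-1)$. After rescaling, the best error for $s\mapsto1/(1+y_*s)$ on $[0,b]$ is
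$$E=\frac{k^2}{2(1+k^2)}\,e^{-2k\operatorname{arsinh}(1/k)}\ge\frac{e^{-2}}4 .$$
Take the corresponding measures $\mu_0,\mu_1$, supported on points $z_0,\dots,z_{k+1}\in[0,b]$, and set
$$\Delta(y)=\int\frac{d(\mu_0-\mu_1)(s)}{1+sy}.$$
A signed measure on $k+2$ points that annihilates polynomials of degree at most $k$ is a multiple of the divided difference. Since $\Delta(y_*)=2E$, it follows that $\Delta(y)$ is a positive multiple of $y^{k+1}/\prod_j(1+z_jy)$. Thus $\Delta\ge0$ and $y\Delta(y)$ is increasing. In particular, $\Delta\ge E$ on $[y_*,2y_*]$.

**Step 2: priors.** Let $\ell=\lfloor d/2\rfloor$. Put $n'=n$ if $n\le m$, and $n'=n-1$ otherwise. Under prior $\iota$, let
$$B'=\sum_{i=1}^\ell\sqrt{s_i}\,\xi_i\xi_i'^\top\in\mathbb R^{n'\times m},$$
where the $s_i\sim\mu_\iota$ and the two uniformly random orthonormal frames are all independent. If $n\le m$, take $B=B'$. Otherwise let $B$ have first row $y_*^{-1/2}e_1^\top$ and remaining rows $B'$. In both cases $\|B\|^2\le2b\le1$.

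**Step 3: indistinguishability.** Change the law of one $s_i$ at a time, conditioning on the other $\ell-1$ triples $(s_j,\xi_j,\xi_j')$. Then $\xi_i$ and $\xi_i'$ are independent uniform unit vectors in subspaces of dimensions $D\ge n/2$ and $D'\ge m/2$.

Subtract the known terms, and let $\mathcal L_0,\mathcal L_1$ be the two likelihood ratios against pure noise. Two mean matrices $X,\tilde X$ have likelihood ratios with inner product $e^{M\langle X,\tilde X\rangle}$. The inner product of two independent uniform unit vectors in $\mathbb R^D$ is symmetric, with $2j$th moment at most $(2j-1)!!/D^j$. Expanding the exponential gives
$$\|\mathcal L_0-\mathcal L_1\|_{L^2}^2\le\sum_{j}\Big(\int s^jd(\mu_0-\mu_1)\Big)^2\frac{M^{2j}\,((2j-1)!!)^2}{(2j)!\,(DD')^j}\le\sum_{j>k}\Big(\frac{M^2b^2}{DD'}\Big)^j\le4^{-k}.$$
Summing over the $\ell$ changes, $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\ell2^{-k}\le1/2$.

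**Step 4: separation.** Let $\Sigma$ be the $d\times d$ matrix $B'B'^\top$ if $n\le m$, and $B'^\top B'$ otherwise. Put $\phi(y)=e_1^\top(I+y\Sigma)^{-1}e_1$. Under prior $\iota$ its mean is
$$\phi_\iota(y)=1-\frac\ell d+\frac\ell d\int\frac{d\mu_\iota(s)}{1+sy}\in[\tfrac12,1],$$
so $\phi_0-\phi_1\ge\Delta/3$. Given the $s_i$, the variable $1-\phi(y)$ is a quadratic form of rank at most $\ell$ and norm at most $1$ in a uniform unit vector. Its conditional variance is at most $2\ell/d^2$, and its conditional mean has variance at most $\ell/d^2$. Hence $\operatorname{Var}\phi(y)\le2/d$.

If $n\le m$, then $J_\infty=\int\phi\,d\nu$. If $n>m$, the Sherman–Morrison formula gives
$$J_\infty=\int\frac{d\nu(y)}{1+(y/y_*)\phi(y)} .$$
In either case, define $j_\iota$ by substituting $\phi_\iota$ for $\phi$. Since $\phi_\iota\ge1/2$, the integrand changes by at most $2|\phi-\phi_\iota|$. Thus $\mathbb E|J_\infty-j_\iota|\le Cd^{-1/2}$.

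The integrand of $j_0-j_1$ has constant sign, and its modulus is at least $2E/27$ on $[y_*,2y_*]$. By (8) and Lemma B.4,
$$\mathcal R_J^\infty\ge c\,\nu([y_*,2y_*])-Cd^{-1/2}\ge c'\Big(\frac\lambda{\log^2d}\Big)^\beta-Cd^{-1/2}.$$
Since $\lambda^\beta\ge d^{-1/5}$, the last term is absorbed for $d\ge d_0$. $\square$
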